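\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SL}{\textsc{SL}}
\newcommand{\GSL}{\textsc{GradedSL}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\PTime}{\textsc{PTime}}
\newcommand{\Ex}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\All}[1]{[\![ #1]\!]}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\nxt}{\mathsf{next}}
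\newcommand{\enc}{\mathsf{enc}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Complexity of Model Checking\\ Graded Strategy Logic of Bounded Block Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graded Strategy Logic (\GSL), due to Aminof, Malvone, Murano and Rubin, adds to Strategy Logic quantifiers that ask for at least $g$ tuples of strategies, where $g$ is a natural number, $\aleph_0$, $\aleph_1$ or $2^{\aleph_0}$. Their model-checking procedure takes a non-elementary step at every infinite grade. We determine the complexity of model checking for every fixed quantifier-block rank $k$, with all grades allowed and finite grades written in binary. The problem is $k$-\ExpTime-complete for $k\ge2$ and \PSpace-complete for $k=1$. The lower bounds use no grades, so at each rank counting strategies costs nothing extra. The main tool is that nondeterministic Streett automata on infinite trees are closed under the quantifiers ``infinitely many'' and ``uncountably many'' with polynomial blowup. As an application, one can decide in $2$-\ExpTime{} whether a game with LTL objectives has finitely many, countably infinitely many, or continuum many pure Nash or subgame-perfect equilibria.
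\end{abstract}

\section{Introduction}

Strategy Logic (\SL) describes multi-agent systems by quantifying over strategies, binding them to agents, and stating temporal properties of the resulting plays~\cite{CHP10,MMPV14}. Aminof, Malvone, Murano and Rubin~\cite{AMMR16b} extended it to \GSL, whose quantifier $\Ex{x_1,\dots,x_n}^{\ge g}$ requires at least $g$ different tuples of strategies. The grade $g$ is taken from $\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. One can thus ask how many solutions a game has.

Their main theorem is that model checking \GSL{} is decidable. For finite grades and $k$ nested blocks of quantifiers they state a $(k+1)$-\ExpTime{} bound, and a $k$-\ExpTime{} bound for sentences that begin with a block. Their construction makes $g$ copies of the quantified formula, which is exponentially many when $g$ is written in binary. An infinite grade is handled by a translation into monadic second-order logic (MSO) and back, with non-elementary blowup. So this method gives no elementary bound for infinite grades, even when $k$ is fixed.

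We close this gap. For sentences of quantifier-block rank $k$, with arbitrary finite grades in binary and arbitrary infinite grades, model checking is
\begin{center}
$k$-\ExpTime-complete for each fixed $k\ge2$, \quad and \PSpace-complete for $k=1$
\end{center}
(Theorem~\ref{thm:main}). Blocks may have any length and may mix grades of all kinds. Hardness holds for ungraded sentences on one fixed structure with two states. For the Nested-Goal fragment we obtain the same classification, with the alternation number plus one in place of $k$.

The upper bound has two ingredients. The first is a theorem on tree automata. Applying a quantifier of infinite grade to a nondeterministic Streett automaton with $n$ states and $d$ pairs yields another one with $O(n^4)$ states and $O(d+1)$ pairs (Theorem~\ref{thm:closure}). Since the result is nondeterministic again, a whole block needs only one removal of alternation. The exponent of $n$ may still grow exponentially along a block, but the tower of exponentials absorbs this everywhere except in the innermost blocks. The second ingredient shows that grades can be dropped from the innermost blocks (Lemma~\ref{lem:inner}).

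For a fixed sentence, our algorithm runs in polynomial time on structures of bounded out-degree. In~\cite{AMMR16b} polynomial time in the model is stated without such a restriction. Some restriction is needed unless $\mathrm P=\mathrm{NP}$, because the problem is NP-hard for a fixed sentence when the set of actions is part of the input.

\medskip\noindent{\bf Related work.}
The closest work is~\cite{AMMR16b}, together with its predecessor on finite grades~\cite{AMMR16a} and its journal version~\cite{AMMR18}. Tight bounds are known for quantified CTL~\cite{LM14} and for a branching-time variant of \SL{} measured by simulation depth~\cite{BMMRV21}. The latter paper notes that the exact complexity for classical \SL{} was unknown. Our lower bound combines alternating machines with the yardsticks of Sistla, Vardi and Wolper~\cite{SVW87}, whose results also underlie the non-elementary lower bound in~\cite{MMPV14}. To our knowledge, Gardy~\cite{Gar17} first observed that \SL{} is hard in the size of the model. We include a short proof only to explain our restriction on the out-degree.

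Niwi\'nski~\cite{Niw91} showed how to compute the cardinality of a regular tree language. B\'ar\'any, Kaiser and Rabinovich~\cite{BKR10} eliminated cardinality quantifiers from MSO over trees, and showed that ``uncountably many'' means ``continuum many'' there. The case distinction in Lemma~\ref{lem:unc}, between an antichain, a single branch and a perfect set of branches, is modelled on theirs. The certificate that we call a ladder adapts a criterion of Kuske and Lohrey for infinite words~\cite{KL08}. Comb-shaped certificates whose runs are merged by Ramsey's theorem appear in~\cite{BGLZ22,WW27}. Rabinovich and Tiferet~\cite{RT21} study the related problem of counting accepting runs.

The cost of cardinality quantifiers in automatic structures was recently determined for finite words~\cite{KKP26}, and for finite trees and injective presentations over infinite words~\cite{WW27}. Infinite trees are listed as open in~\cite{WW27}. The new difficulty there is a perfect set of branches, along which unboundedly many runs accumulate. We show that four tracks suffice to certify it.

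\medskip\noindent{\bf Outline.}
Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:ill} uses it to count solutions of games. Section~\ref{sec:mc} contains the automata constructions and the complexity results. Section~\ref{sec:concl} lists open questions.

\section{Graded Strategy Logic}\label{sec:logic}

The logic and its models are those of~\cite{AMMR16b}.

\subsection{Models}

\begin{definition}
A \emph{concurrent game structure} (CGS) $\cG=\langle \mathrm{AP},\Ag,\Ac,\St,s_I,\mathsf{ap},\mathsf{tr}\rangle$ has finite non-empty sets of atoms, agents, actions and states, an initial state $s_I$, a labelling $\mathsf{ap}:\St\to2^{\mathrm{AP}}$, and a transition function $\mathsf{tr}:\Ac^{\Ag}\times\St\to\St$, given as an explicit table.
\end{definition}

The \emph{successors} of $s$ are the states $\mathsf{tr}(c,s)$ with $c\in\Ac^{\Ag}$. The \emph{out-degree} of $\cG$ is the largest number of successors of a state. A \emph{history from $s$} is a finite sequence of states that starts with $s$ and proceeds by successors. A \emph{strategy from $s$} maps all histories from $s$ to actions. Strategies are compared as functions, and tuples are compared coordinatewise.

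\subsection{Syntax}

\begin{definition}
The formulas of \GSL{} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid\varphi\Un\varphi\mid\Ex{\bar x}^{\ge g}\varphi\mid(\alpha,x)\varphi .
\]
Here $p$ is an atom, $\alpha$ an agent, $x$ a variable, $\bar x$ a non-empty tuple of distinct variables, and $g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. Finite grades are written in binary.
\end{definition}

We use the usual abbreviations, including $\F$ and $\G$, and put $\All{\bar x}^{<g}\varphi=\neg\Ex{\bar x}^{\ge g}\neg\varphi$. An omitted grade is $1$, and \SL{} is the fragment in which all grades are $1$. A temporal operator makes all agents \emph{free}. If $\alpha$ is free in $\varphi$, then $x$ is free in $(\alpha,x)\varphi$ in its place. A quantifier removes its variables from the free ones. A \emph{sentence} has no free agent or variable.

A \emph{block} is a maximal sequence of consecutive quantifiers that are all existential or all universal. The \emph{quantifier-block rank}, or \emph{block rank}, is the nesting depth of blocks.

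A formula is \emph{Nested-Goal} if its bindings come in sequences that bind every agent once, and its quantifiers come in prefixes $\wp$, each quantifying exactly the free variables of a formula $\psi$ without free agents. Thus $\wp\psi$ is a sentence. The \emph{alternation number} is the largest number of switches between existential and universal quantifiers within one prefix.

\subsection{Semantics}

An \emph{assignment} $\chi$ from $s$ maps agents and variables to strategies from $s$. The strategies of the agents determine a \emph{play} $s_0s_1\cdots$ with $s_0=s$. The \emph{shift} $\chi_i$ is the assignment from $s_i$ given by $\chi_i(e)(h)=\chi(e)(s_0\cdots s_{i-1}h)$.

\begin{definition}
Atoms and Boolean connectives have their usual meaning. Further, $\cG,\chi,s$ satisfies
\begin{itemize}
\item $\X\varphi$ if $\cG,\chi_1,s_1\models\varphi$;
\item $\varphi\Un\psi$ if there is $i$ with $\cG,\chi_i,s_i\models\psi$ and $\cG,\chi_j,s_j\models\varphi$ for all $j<i$;
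\item $(\alpha,x)\varphi$ if $\cG,\chi[\alpha\mapsto\chi(x)],s\models\varphi$;
\item $\Ex{\bar x}^{\ge g}\varphi$ if $\cG,\chi[\bar x\mapsto\bar\sigma],s\models\varphi$ for at least $g$ tuples $\bar\sigma$ of strategies from $s$.
\end{itemize}
\end{definition}

The truth of a sentence does not depend on $\chi$. The \emph{model-checking problem} asks whether a given sentence holds at the initial state of a given CGS.

\section{Illustrating \GSL: the number of solutions}\label{sec:ill}

{\bf Equilibria.}
Let the agents $\alpha_1,\dots,\alpha_n$ have LTL objectives $\varphi_1,\dots,\varphi_n$. Write $\flat(\bar x)$ for $(\alpha_1,x_1)\cdots(\alpha_n,x_n)$, and $\flat_i$ for the same sequence with $y_i$ in place of $x_i$. Put $\theta=\bigwedge_i(\flat_i\varphi_i\to\flat(\bar x)\varphi_i)$. Adapting the formulas of~\cite{AMMR16b}, the sentences
\[
\Ex{\bar x}^{\ge g}\All{\bar y}\,\theta
\qquad\text{and}\qquad
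\Ex{\bar x}^{\ge g}\All{\bar y,\bar z}\,\flat(\bar z)\,\G\theta
\]
say that there are at least $g$ pure Nash equilibria, respectively pure subgame-perfect equilibria. For the second sentence, observe that every history is a prefix of the play of some $\bar z$, and that every deviation after that history is a shift of some $y_i$. Both sentences have block rank $2$.

\medskip\noindent{\bf A two-state structure.}
Let $\cG_0$ have one agent $\alpha$ and $\St=\Ac=\{0,1\}$. The initial state is $0$, action $i$ always leads to state $i$, and the atom $b$ holds only in state $1$. The histories form a binary tree, and a strategy labels this tree with bits. The formula
\[
\hat x=(\alpha,x)\X b
\]
reads the bit of $x$ at the current history, and $\All y(\alpha,y)$ ranges over all branches.

Exactly one $x$ satisfies $\All y(\alpha,y)\G\hat x$. Exactly $\aleph_0$ strategies satisfy $\All y(\alpha,y)(\hat x\Un\G\neg\hat x)$, since by K\"onig's lemma they correspond to the finite prefix-closed sets. So both finite and infinite grades matter at block rank $2$.

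\section{Model-checking \GSL}\label{sec:mc}

We first show how tree automata can count. We then translate formulas into automata and derive the complexity bounds. Let $\exp_0(N)=N$ and $\exp_{j+1}(N)=2^{\exp_j(N)}$.

\medskip\noindent{\bf Automata Theory.}
\emph{Nodes} are words over $\{0,1\}$, ordered by the prefix relation $\le$. We write $T_v=\{w:v\le w\}$. A \emph{branch} is a maximal chain of nodes, and a \emph{$\Gamma$-tree} is a map from nodes to $\Gamma$.

A \emph{nondeterministic Streett tree automaton} (NST) is a tuple $\cA=\langle\Gamma,Q,I,\delta,\cF\rangle$ with initial states $I\subseteq Q$, transitions $\delta\subseteq Q\times\Gamma\times Q\times Q$, and a set $\cF$ of pairs of subsets of $Q$. A set $F\subseteq Q$ is \emph{good} if $F\cap R\ne\emptyset$ implies $F\cap K\neq\emptyset$ for all $(R,K)\in\cF$. Unions of good sets are good. A run is accepting if, on every branch, the states that occur infinitely often form a good set.

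We also use \emph{alternating parity tree automata} (APT), whose transitions are positive Boolean formulas over $\{0,1\}\times Q$. They are complemented by dualisation, which adds no states. We need four standard facts; see~\cite{GTW02} for background.
\begin{enumerate}
\item[(F1)] An APT with $m$ states has an equivalent NST with $2^{m^{O(1)}}$ states and $m^{O(1)}$ pairs~\cite{MS95}.
\item[(F2)] An NST with $n$ states and $d$ pairs has an equivalent APT with $n\cdot2^{O(d^2+1)}$ states and $O(d+1)$ priorities, by the index appearance record~\cite{Lod98}.
\item[(F3)] Whether an APT $\cA$ with $d$ distinct priorities accepts the unfolding of a finite graph $H$ is decidable in time $(|\cA|\,|H|)^{O(d)}$, by solving a parity game.
\item[(F4)] Every MSO-definable set of trees is accepted by an NST~\cite{Rab69}.
\end{enumerate}
The translations (F1) and (F2) take time polynomial in the size of the input and in the stated bound on the number of states.

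\subsection{Counting with Automata}

Let $f:\Gamma\to\Sigma$ be a map between finite alphabets. For a set $L$ of $\Gamma$-trees, let $\exists_f^{\ge g}L$ be the set of $\Sigma$-trees $t$ such that $f\circ y=t$ for at least $g$ trees $y\in L$.

\begin{theorem}\label{thm:closure}
Let $\cA$ be an NST with $n$ states and $d$ pairs. One can construct an NST for $\exists_f^{\ge g}L(\cA)$ with
\begin{enumerate}
\item $n$ states and $d$ pairs, in polynomial time, if $g=1$;
\item at most $n^g2^{g^2}$ states and $gd+1$ pairs, in time $(|\cA|+|\Sigma|)^{O(g)}2^{O(g^2)}$, if $2\le g<\aleph_0$;
\item $O(n^4)$ states and $O(d+1)$ pairs, in polynomial time, if $g\in\{\aleph_0,\aleph_1,2^{\aleph_0}\}$.
\end{enumerate}
\end{theorem}

The first two items are routine. For the third, we show that having many preimages can always be certified by at most four labellings of the tree by transitions.

Fix $\cA$, $f$ and a $\Sigma$-tree $t$. A \emph{track} on $T_v$ is a map $\rho:T_v\to\delta$ such that $\rho(w)=(q,a,q_0,q_1)$ implies $f(a)=t(w)$. In that case we write $\rho[w]=q$, call $a$ the \emph{output} of $\rho$ at $w$, and say that $\rho$ \emph{offers} $q_i$ to the child $wi$. Tracks are on the whole tree unless stated otherwise. A track is \emph{good on a branch} if the states it takes infinitely often there form a good set.

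A \emph{run} on $T_v$ is a track $\rho$ that offers $\rho[w]$ to every $w>v$. A \emph{witness} is an accepting run on the whole tree with $\rho[\eps]\in I$. A \emph{solution} is the output of a witness. We have to count solutions, and one solution may have many witnesses. Let $S(v,q)$ be the set of outputs of accepting runs $\rho$ on $T_v$ with $\rho[v]=q$.

Tracks $\rho,\rho'$ \emph{meet} at $v$ if $\rho[v]=\rho'[v]$. We may then \emph{graft} $\rho'$ into $\rho$ at $v$, that is, replace $\rho$ by $\rho'$ on $T_v$. Grafting accepting runs into an accepting run at the nodes of an antichain gives an accepting run. The pigeonhole principle yields:
\begin{equation}\tag{$*$}
\text{among any $n+1$ tracks, two meet infinitely often on any given branch.}
\end{equation}

\begin{definition}
A \emph{comb} consists of a branch $\pi$, nodes $v_0<v_1<\cdots$ on $\pi$, a run $\sigma$ with $\sigma[\eps]\in I$, a witness $\gamma$, and a track $\kappa$, such that:
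\begin{enumerate}
\item[(a)] $\kappa$ meets $\sigma$ at every $v_j$, offers $\gamma[v]$ to each $v\in\{v_1,v_2,\dots\}$, and offers $\kappa[v]$ to every other $v\ne\eps$;
\item[(b)] the outputs of $\sigma$ and $\kappa$ differ somewhere in each set $Z_j=T_{v_j}\setminus T_{v_{j+1}}$;
\item[(c)] $\sigma$ and $\kappa$ are good on every branch other than $\pi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:inf}
There are infinitely many solutions if and only if there is a comb.
\end{lemma}

\begin{proof}
Given a comb and $j\ge0$, use $\sigma$ outside $T_{v_j}$, $\kappa$ on $Z_j$, and $\gamma$ on $T_{v_{j+1}}$. By (a) and (c) this is a witness. For $j<j'$, the outputs of the $j$th and $j'$th witnesses differ in $Z_j$ by (b).

Conversely, suppose that $S(\eps,q)$ is infinite for some $q\in I$. Whenever $S(v,q)$ is infinite, there is a transition $(q,a,q_0,q_1)$ with $f(a)=t(v)$ such that both sets $S(vi,q_i)$ are non-empty and one is infinite. Place this transition at $v$, continue in a child with an infinite set, and fill the other subtree with an accepting run. Starting from the root, this gives a branch $\pi$ and a run $\sigma$ that is good on all other branches, with $S(v,\sigma[v])$ infinite for all $v\in\pi$.

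For each $v\in\pi$, graft into $\sigma$ at $v$ an accepting run whose output differs from that of $\sigma$ on $T_v$. The result is a witness $\rho_v$. By $(*)$ and Ramsey's theorem there is an infinite $J\subseteq\pi$ such that any two $\rho_v$ with $v\in J$ meet infinitely often on $\pi$. Let $\gamma$ be one of them, and pick $v_0\in J$.

Given $v_j\in J$, choose a node $w_j>v_j$ of $\pi$ at which $\rho_{v_j}$ meets $\gamma$. Take it so deep that the outputs of $\rho_{v_j}$ and $\sigma$ differ in $T_{v_j}\setminus T_{w_j}$. Then choose $v_{j+1}\ge w_j$ in $J$. On $Z_j$, let $\kappa$ be $\rho_{v_j}$ with $\gamma$ grafted at $w_j$. Outside $T_{v_0}$, let $\kappa=\sigma$. This is a comb.
\end{proof}

For uncountability we need two kinds of certificate. In the rest of this subsection, $r,s,e,\tau$ range over binary words used as indices. A \emph{frame} is a family of nodes $(u_s)_{s\in\{0,1\}^*}$ in which $u_{s0}$ and $u_{s1}$ are incomparable descendants of $u_s$. It determines the sets
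\[
Z_s=T_{u_s}\setminus(T_{u_{s0}}\cup T_{u_{s1}}),\qquad
M_i=\{u_{si}:s\in\{0,1\}^*\},\qquad
P_i=\bigcup_s\{v:u_s\le v<u_{si}\}
\]
for $i\in\{0,1\}$. The \emph{regions} $Z_s$ are pairwise disjoint, and a node $v\in Z_s$ is in $P_i$ exactly when $v<u_{si}$. A branch contains infinitely many nodes of $P_0\cup P_1$ if and only if it contains infinitely many $u_s$.

\begin{definition}
A \emph{ladder} consists of a branch $\pi$ and two witnesses that meet infinitely often on $\pi$ and whose outputs differ somewhere in $T_v$ for every $v\in\pi$.

A \emph{fan} consists of a frame with $u_\eps=\eps$, witnesses $\gamma_0,\gamma_1$, and tracks $\kappa_0,\kappa_1$, such that:
\begin{enumerate}
\item[(a)] $\kappa_0$ and $\kappa_1$ meet at every $u_s$, and $\kappa_0[\eps]\in I$; the track $\kappa_i$ offers $\gamma_i[v]$ to each $v\in M_{1-i}$, and offers $\kappa_i[v]$ to every other $v\neq\eps$;
\item[(b)] the outputs of $\kappa_0$ and $\kappa_1$ differ somewhere in each region;
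\item[(c)] $\kappa_0$ and $\kappa_1$ are good on every branch that has only finitely many nodes in $P_0\cup P_1$;
\item[(d)] for every $(R,K)\in\cF$, a branch with infinitely many nodes in $\bigcup_i\{v\in P_i:\kappa_i[v]\in R\}$ has infinitely many nodes in $\bigcup_i\{v\in P_i\setminus P_{1-i}:\kappa_i[v]\in K\}$.
\end{enumerate}
\end{definition}

A fan offers a binary choice at each $u_s$. Choice $i$ uses $\kappa_i$ on $Z_s$, leads to the next choice at $u_{si}$, and leaves the other subtree to $\gamma_i$. The point is that the same two runs $\gamma_0,\gamma_1$ serve for all $s$.

\begin{lemma}\label{lem:sound}
If there is a ladder or a fan, then there are $2^{\aleph_0}$ solutions.
\end{lemma}

\begin{proof}
Let $\pi,\rho_0,\rho_1$ be a ladder, and let $F_i$ be the set of states that $\rho_i$ takes infinitely often on $\pi$. Choose meeting nodes $v_0<v_1<\cdots$ on $\pi$ such that, for all $i$ and $j$, the states of $\rho_i$ between $v_j$ and $v_{j+1}$ form exactly $F_i$, and the two outputs differ in $Z_j=T_{v_j}\setminus T_{v_{j+1}}$. Use $\rho_0$ outside $T_{v_0}$, and choose either run on each $Z_j$. On $\pi$, the states taken infinitely often form $F_0$, $F_1$ or $F_0\cup F_1$, all of which are good. Every other branch eventually follows a single $\rho_i$. So each sequence of choices gives a witness, and different sequences give different outputs.

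Now take a fan and $\xi\in\{0,1\}^\omega$. For every prefix $si$ of $\xi$, use $\kappa_i$ on $Z_s$ and $\gamma_i$ on $T_{u_{s(1-i)}}$. These sets partition the tree. By (a), the result is a run $\rho_\xi$ that starts in $I$. Let $\pi$ be the branch through the nodes $u_s$ with $s$ a prefix of $\xi$. Every other branch eventually stays in one part of the partition, so $\rho_\xi$ is good on it, by (c) or because $\gamma_i$ is accepting.

Each $v\in\pi$ satisfies $v\in P_i$ and $\rho_\xi[v]=\kappa_i[v]$ for some $i$. Hence $v\in P_j\setminus P_{1-j}$ implies $\rho_\xi[v]=\kappa_j[v]$. By (d), $\rho_\xi$ is good on $\pi$, and so it is a witness. If $s$ is the longest common prefix of $\xi\ne\xi'$, then the outputs of $\rho_\xi$ and $\rho_{\xi'}$ differ in $Z_s$ by (b).
\end{proof}

\begin{lemma}\label{lem:unc}
If there are uncountably many solutions, then there is a ladder or a fan.
\end{lemma}

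\begin{proof}
Assume that there is no ladder. We build a fan in five steps.

\smallskip\noindent\emph{Step 1: one branch for each solution.}
For a witness $\rho$, let $D(\rho)=\{v:|S(v,\rho[v])|\ge2\}$. Grafting shows that this set is prefix-closed.

Suppose that $D(\rho)$ contains an infinite antichain $A$. At each node of $A$, graft an accepting run with a different output, and call the resulting witness $\rho'$. By K\"onig's lemma there is a branch $\pi$ such that $A\cap T_v$ is infinite for all $v\in\pi$. This branch avoids $A$, so $\rho$ and $\rho'$ agree on it. Then $\pi,\rho,\rho'$ is a ladder, a contradiction.

So $D(\rho)$ has no infinite antichain. It therefore has finitely many leaves and finitely many nodes with two children. Thus, from some depth $m$ on, each of its nodes has exactly one child in $D(\rho)$.

For each $(v,q)$ with $|S(v,q)|=1$, fix one accepting run on $T_v$ that starts in $q$. Grafting these fixed runs at the minimal nodes outside $D(\rho)$ changes neither the output nor $D(\rho)$. Choose one witness of this form for every solution. Uncountably many of them share the value $m$ and agree up to depth $m$. For some node $w$ of depth $m$, these have uncountably many different outputs on $T_w$. Take one of them for each such output, and graft it at $w$ into one fixed member.

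We obtain an uncountable family $Y$ of witnesses with pairwise different outputs, which meet at $w$ and agree outside $T_w$. For $\rho\in Y$, the set $D(\rho)\cap T_w$ is an infinite path. Let $\pi_\rho$ be the branch containing it.

For $u\ge w$, write $\rho\equiv_u\rho'$ if $u\in\pi_\rho\cap\pi_{\rho'}$ and the two runs meet at $u$ and agree outside $T_u$. This relation has finitely many classes. Indeed, the transitions on the path from $w$ to $u$ determine the class, since the subtrees hanging off this path carry the fixed runs. If $w\le u\le u'$, then $\rho\equiv_{u'}\rho'$ implies $\rho\equiv_u\rho'$.

\smallskip\noindent\emph{Step 2: each branch equals $\pi_\rho$ for only countably many $\rho\in Y$.}
Fix $\pi$. Call two members of $Y$ with branch $\pi$ \emph{close} if their outputs agree on $T_u$ for some $u\in\pi\cap T_w$. This is an equivalence relation. A run that is close to a given one is determined by $u$ and its own $\equiv_u$-class, since the outputs in $Y$ are distinct. So the closeness classes are countable. If there were more than $n$ of them, then by $(*)$ two runs that are not close would meet infinitely often on $\pi$. They would form a ladder.

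\smallskip\noindent\emph{Step 3: a frame.}
Shrink $Y$ to an uncountable subfamily for which there are a node $u_\eps\ge w$ and a set $F$ with the following properties. All members are $\equiv_{u_\eps}$-equivalent. From $u_\eps$ on, each member $\rho$ takes only states of $F$ on $\pi_\rho$, and takes each of them infinitely often. Such a subfamily exists because there are countably many choices of node, class and set. Note that $F$ is good.

Next delete every member that lies in a countable $\equiv_u$-class for some $u$. This deletes countably many runs, and afterwards every non-empty class is uncountable.

We now choose runs $\rho_s\in Y$ and nodes $u_s\in\pi_{\rho_s}$, starting with any $\rho_\eps$. Given $\rho_s$ and $u_s$, Step~2 provides runs $\rho_{s0}$ and $\rho_{s1}$ in the $\equiv_{u_s}$-class of $\rho_s$ whose branches are different. Choose $u_{si}\in\pi_{\rho_{si}}$ so deep that:
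\begin{enumerate}
\item[(i)] $u_{s0}$ and $u_{s1}$ are incomparable, and the outputs of $\rho_{s0}$ and $\rho_{s1}$ differ in $Z_s$;
\item[(ii)] $\rho_{si}$ takes every state of $F$ at some node $v<u_{si}$ with $v\not\le u_{s(1-i)}$.
\end{enumerate}
The nodes $u_s$ form a frame, and $\rho_e\equiv_{u_s}\rho_s$ whenever $s\le e$.

\smallskip\noindent\emph{Step 4: two runs that absorb the others.}
Consider pairs $(r,C)$, where $C$ is a set of witnesses no two of which meet at any $u_s$ with $s\ge r$. Always $|C|\le n$, so we may fix a pair with $|C|$ maximum.

Let $s\ge r$ and $i\in\{0,1\}$. Then $\rho_{si}$ meets some $\gamma_i^s\in C$ at some node $u_e$ with $e\ge s(1-i)$. Otherwise $(s(1-i),\,C\cup\{\rho_{si}\})$ would be a pair with a larger set. Denote this index $e$ by $e(s,1-i)$, and give $s$ the colour $(\gamma^s_0,\gamma^s_1)$.

There are finitely many colours. Hence there are $r'\ge r$ and a colour $(\gamma_0,\gamma_1)$ such that every extension of $r'$ has an extension of that colour. If not, we could exclude the colours one after another by passing to longer indices. We can therefore choose indices $\iota(\tau)\geq r'$, for $\tau\in\{0,1\}^*$, all of colour $(\gamma_0,\gamma_1)$, such that
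\[
\iota(\tau j)\ \ge\ e(\iota(\tau),j)\ \ge\ \iota(\tau)\,j\qquad(j=0,1).
\]

\smallskip\noindent\emph{Step 5: the fan.}
Put $u'_\eps=\eps$, and $u'_\tau=u_{\iota(\tau)}$ for $\tau\ne\eps$. This is a frame, with sets $Z'_\tau$ and $P'_i$. Fix $\tau$ and $i$, and let $s=\iota(\tau)$. The run $\rho_{\iota(\tau i)}$ agrees with $\rho_{si}$ outside $T_{u_{si}}$, so it meets $\gamma_i$ at $u_{e(s,1-i)}$. Graft $\gamma_i$ into it there, and let $\kappa_i$ equal the resulting witness on $Z'_\tau$. The regions partition the tree, so this defines $\kappa_0$ and $\kappa_1$. We check the four conditions.

(a) Both tracks have state $\rho_s[u'_\tau]$ at $u'_\tau$, and this state is in $I$ when $\tau=\eps$. The track $\kappa_i$ offers to $u'_{\tau i}$ the state of $\rho_{\iota(\tau i)}$, which is $\kappa_i[u'_{\tau i}]$. It offers to $u'_{\tau(1-i)}$ the state of $\gamma_i$, since that node lies in the grafted subtree. Inside a region it follows a run.

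(b) We have $Z_s\subseteq Z'_\tau$, and $\kappa_i$ agrees with $\rho_{si}$ on $Z_s$. Now use (i).

(c) Such a branch eventually stays in one region, where $\kappa_i$ follows a witness.

(d) Take a branch that satisfies the hypothesis for $(R,K)$. It passes through infinitely many $u'_\tau$. For $\tau\ne\eps$, the set $P'_i\cap Z'_\tau$ lies on the branch of $\rho_{\iota(\tau i)}$, beyond $u_\eps$, and $\kappa_i$ follows that run there. Its states there are in $F$. So $F\cap R\ne\emptyset$, and hence $F\cap K\neq\emptyset$. Whenever the branch goes from $u'_\tau$ to $u'_{\tau i}$, it passes through the nodes that (ii) provides for $s=\iota(\tau)$ and $i$. They lie in $P'_i\setminus P'_{1-i}$, and $\kappa_i$ agrees with $\rho_{si}$ on them. At one of them the state is in $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
For $g=1$, apply $f$ to the letters in the transitions.

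\smallskip\noindent{\bf Case $2\le g<\aleph_0$.}
The new automaton guesses $g$ witnesses. It also stores a set of pending pairs of distinct indices from $\{1,\dots,g\}$, initially all of them. A pair is dropped at a node where the two outputs differ, and is otherwise passed to one child. One further Streett pair requires that the set is non-empty only finitely often on each branch. This can be met exactly when the $g$ outputs are pairwise different.

\smallskip\noindent{\bf Case $g\in\{\aleph_0,\aleph_1,2^{\aleph_0}\}$.}
By the three lemmas, we must test for a comb if $g=\aleph_0$, and for a ladder or a fan otherwise. NSTs are closed under union by taking disjoint sums, so it suffices to treat each kind of certificate separately.

A certificate consists of at most four tracks and at most four sets of nodes, which we call \emph{marks}. The marks are $\pi$ and $\{v_j:j\ge0\}$ for a comb, $\pi$ for a ladder, and $M_0,M_1,P_0,P_1$ for a fan.

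The requirements that involve $\cF$ amount to $O(d)$ Streett pairs over the current states and marks. Indeed, a track $\kappa$ is good on all branches that have finitely many nodes in a marked set $P$ if and only if every branch satisfies the pairs
\[
(\text{``}\kappa[v]\in R\text{ and }v\notin P\text{''},\ \text{``}\kappa[v]\in K\text{''}),\qquad(R,K)\in\cF .
\]
We use this with $P=\emptyset$, $P=\pi$ and $P=P_0\cup P_1$. Condition (d) of a fan is already of the required form.

All other requirements depend only on the \emph{pattern} of the certificate. At a node $v$, the pattern records the marks, which tracks are in a state of $I$, which tracks meet, and which have equal outputs. For all tracks $\rho,\rho'$ and each child $vi$, it also records whether $\rho$ offers $\rho'[vi]$ to $vi$. The pattern is a tree over a fixed alphabet, and the remaining requirements form a fixed MSO sentence about it. For example, $M_0,M_1$ come from a frame with $u_\eps=\eps$ exactly when they are disjoint, omit $\eps$, and each node of $\{\eps\}\cup M_0\cup M_1$ has exactly two minimal proper descendants in $M_0\cup M_1$, one in each set. By (F4), an NST $\cB$ that does not depend on $\cA$ or $f$ checks the pattern.

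A state of the new automaton consists of one state of $\cA$ per track, the marks, and a state of $\cB$. It is initial if its $\cB$-component is. On reading $t(v)$, the automaton guesses for each track a transition of $\cA$ from the stored state, with a letter in $f^{-1}(t(v))$. It also guesses its own states at the two children. These data determine the pattern at $v$, and the three $\cB$-components must form a transition of $\cB$ on that letter. The acceptance condition consists of the pairs above and those of $\cB$. This gives $O(n^4)$ states and $O(d+1)$ pairs, and the transitions can be listed in polynomial time.
\end{proof}

\subsection{From Logic to Automata}

We first show that a quantifier-free formula inspects too few histories to limit the number of strategies that satisfy it.

\begin{lemma}\label{lem:inner}
Let $|\Ac|\ge2$, let $\psi$ be quantifier-free, and let $g_1,\dots,g_\ell\ge1$. On $\cG$, the formula $\Ex{\bar x_1}^{\ge g_1}\cdots\Ex{\bar x_\ell}^{\ge g_\ell}\psi$ is equivalent to $\Ex{\bar x_1}\cdots\Ex{\bar x_\ell}\psi$.
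\end{lemma}

\begin{proof}
Call a formula \emph{loose} if, whenever it holds at $s$ under $\chi$, there is an infinite set $H$ of histories from $s$ such that it still holds after arbitrary changes to the strategies of $\chi$ on $H$. If $\theta$ is loose, then so is $\Ex{\bar x}\theta$, by keeping the same values for $\bar x$. Moreover, one value of $\bar x$ satisfying $\theta$ then yields $2^{\aleph_0}$ such values. So $\Ex{\bar x}^{\ge g}\theta$ is equivalent to $\Ex{\bar x}\theta$ for every grade $g\ge1$. It remains to prove that $\psi$ is loose.

Let $V$ consist of all agents and the variables of $\psi$. A \emph{profile} is a map $\beta:\Ag\to V$. Let $\nxt_\chi(\beta,h)$ be the state reached after the history $h$ when each agent $\alpha$ plays $\chi(\beta(\alpha))(h)$. The step from $h$ to $hs'$ \emph{follows} $\beta$ if $s'=\nxt_\chi(\beta,h)$. A history is \emph{$d$-guided} if its steps can be split into at most $d$ intervals, each following a single profile.

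Suppose that $\nxt_\chi$ and $\nxt_{\chi'}$ agree for all profiles and all histories that are $d$-guided under $\chi$. Then $\chi$ and $\chi'$ satisfy the same quantifier-free formulas over $V$ of temporal depth at most $d$. This follows by induction on the formula. A binding preserves the hypothesis, since every profile after the binding acts like some profile before it. For a temporal operator, the prefixes of the play of $\chi$ are $1$-guided. So the two plays coincide, and the shifts along them satisfy the hypothesis for $d-1$.

Let $d\ge1$ bound the temporal depth of $\psi$. Suppose first that some state $s'$ reachable from $s$ can reach only states with a single successor. Let $H$ be the set of histories through $s'$. Changes on $H$ do not affect $\nxt_\chi$ at all.

Otherwise, every history can be extended to end in a state with at least two successors. It can then be extended by a step that does not follow a prescribed profile. Doing this for each profile in turn produces a stretch of steps that follows no single profile. Let $h$ consist of $d$ such stretches, and let $H$ be the set of its extensions. A split into at most $d$ intervals leaves some stretch uncut, so no member of $H$ is $d$-guided.

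In both cases $H$ is infinite, and changes on $H$ preserve the truth of $\psi$.
\end{proof}

We \emph{normalise} a sentence on $\cG$ as follows. Expand the universal quantifiers and cancel double negations, so that all blocks are existential. Replace subformulas that start with grade $0$ by true. If $|\Ac|=1$, there is just one strategy from each state, and we replace subformulas that start with a grade above $1$ by false. If $|\Ac|\ge2$, apply Lemma~\ref{lem:inner}. This takes polynomial time and does not increase the block rank. Afterwards, every block with a quantifier-free body has all grades equal to $1$.

Fix $\cG$ and a normalised sentence $\varphi$. Let $V$ consist of all agents and the variables of $\varphi$, and let $\Sigma_V=\{\bot\}\cup(\St\times\Ac^V)$. Number the successors of each state from $0$. A history that takes the successors numbered $i_1,\dots,i_m$ is \emph{coded} by the node $1^{i_1}0\cdots1^{i_m}0$.

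\begin{definition}
For an assignment $\chi$ from $s$, the $\Sigma_V$-tree $\enc(s,\chi)$ labels the code of each history $h$ from $s$ by the last state of $h$ and the map $e\mapsto\chi(e)(h)$. All other nodes are labelled $\bot$.
\end{definition}

This is a binary version of the encoding in~\cite{MMPV14,AMMR16b}. The subtree at the code of a prefix of the play encodes the corresponding shift. Let $N=|\cG|+|\varphi|$. We write $E_j$ for any quantity bounded by $\exp_j(N^{O(1)})$, where the constant may depend on the block rank of $\varphi$.

\begin{lemma}\label{lem:apt}
Let $\psi$ be a subformula of $\varphi$ of block rank $j$. In time $E_{\max(j,1)}$ one can build an APT $\cA_\psi$ that accepts $\enc(s,\chi)$ if and only if $\cG,\chi,s\models\psi$, for all $s$ and $\chi$. It has $E_j$ states and, if $j\ge1$, it has $E_{j-1}$ distinct priorities.

If $\varphi$ and a bound on the out-degree are fixed, then the number of states is bounded by a constant and the time is polynomial in $|\cG|$.
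\end{lemma}

\begin{proof}
We use induction on $\psi$, treating each block as one operator. Let $D$ be the out-degree.

An atom is checked on the current letter. Negation is dualisation, and disjunction is a choice in a new initial state. For $(\alpha,x)\theta$, run $\cA_\theta$ while reading the $x$-component of every letter in place of the $\alpha$-component. For $\X\theta$, compute from the current letter the number $i$ of the next state of the play, walk along $1^i0$, and start $\cA_\theta$. For $\theta_1\Un\theta_2$, either start $\cA_{\theta_2}$, or start $\cA_{\theta_1}$ and also walk to the next position of the play and repeat. The new states have odd priority. Each of these operators adds $O(D)$ states and $O(1)$ priorities to the totals for its arguments. There are at most $N$ such operators, so they respect the bounds.

Now let $\psi=\Ex{\bar x_1}^{\ge g_1}\cdots\Ex{\bar x_\ell}^{\ge g_\ell}\theta$, where $\theta$ has block rank $j-1$. Turn $\cA_\theta$ into an NST by (F1), and process the quantifiers from the inside out. For $\Ex{\bar x}^{\ge g}$, let $f:\Sigma_V\to\Sigma_{V\setminus\bar x}$ fix $\bot$ and erase the $\bar x$-components of the other letters. The trees with the same image as $\enc(s,\chi)$ are exactly the trees $\enc(s,\chi[\bar x\mapsto\bar\sigma])$, one for each tuple $\bar\sigma$. So we apply Theorem~\ref{thm:closure} and let the resulting NST read its letters through $f$. After the last quantifier we apply (F2).

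Define the \emph{weight} of an NST with $n$ states and $d$ pairs as $\log n+d+1$. After (F1) the weight is $E_{j-1}$. If $j=1$, all grades are $1$ and the weight does not change. Let $j\ge2$. For an absolute constant $c$, an infinite grade multiplies the weight by at most $c$, and a finite grade $g$ multiplies it by at most $cg^2$. The binary lengths of the finite grades sum to at most $N$, so the product of these factors is $2^{O(N)}$. Since $j-1\ge1$, the final weight is still $E_{j-1}$. Hence (F2) gives $E_j$ states and $E_{j-1}$ priorities. The alphabet has size $E_1$, and finite grades above $1$ are at most $2^N$ and are processed only when $j\ge2$. So the time is $E_j$.

Finally, the bounds on the numbers of states depend on $\cG$ only through $D$. For fixed $\varphi$ the alphabet has polynomial size, because $|\Ac|^{|\Ag|}\le|\cG|$. For fixed grades and numbers of states, every construction above takes time polynomial in the size of the alphabet and of $\cG$.
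\end{proof}

\subsection{The Complexity of Model Checking}

A single block can be handled without tree automata.

\begin{lemma}\label{lem:pspace}
Model checking sentences of block rank $1$ is in \PSpace.
\end{lemma}

\begin{proof}
After normalisation all grades are $1$. In a sentence, no temporal operator lies outside all quantifiers, and bindings there have no effect. So it suffices to treat a sentence $\Ex{\bar x}\psi$ with $\psi$ quantifier-free. Push negations to the atoms, using the dual $\mathsf R$ of $\mathsf U$, and regard subformulas as occurrences. The nearest enclosing bindings give each temporal occurrence a fixed profile with values in $\bar x$.

A \emph{task} $(s,\Phi)$ asks for strategies $\bar x$ from $s$ that make all occurrences in $\Phi$ true at $s$. A \emph{move} picks an action for each variable and unfolds $\Phi$ by the usual LTL tableau rules. Thus it takes both conjuncts of a conjunction, takes one disjunct of a disjunction, fulfils or postpones each $\mathsf U$ and $\mathsf R$, and checks literals at $s$. Each remaining obligation is the argument of an $\mathsf X$ or a postponed occurrence. It is handed to the successor selected by the profile of its operator. Every successor thereby receives a task. Actions at different histories can be chosen independently. So a task is solvable if and only if it is the root of an infinite tree of moves in which no $\mathsf U$-occurrence is postponed forever along a branch. Empty tasks are solvable.

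Let ${\downarrow}\Phi$ be the set of all subformula occurrences of members of $\Phi$. Each successor task $(s',\Phi')$ has ${\downarrow}\Phi'\subseteq{\downarrow}\Phi$. If $\Phi\ne\emptyset$, equality holds for at most one successor. To see this, fix a member of $\Phi$ that lies inside no other member. It belongs to ${\downarrow}\Phi'$ only if it is itself postponed to $s'$, and it is postponed to at most one successor.

The algorithm guesses moves, follows the successor for which ${\downarrow}\Phi$ is unchanged, and solves the other tasks recursively. It accepts if there is no successor to follow. It also accepts if it returns to a task that it chose to store earlier, provided that since then each $\mathsf U$-occurrence has at least once not been postponed to the followed successor. Repeating such a loop gives a valid tree of moves. Conversely, an infinite followed path in a valid tree contains such a loop, since there are finitely many tasks. The recursion has depth at most $|\psi|$, and each level uses polynomial space. Savitch's theorem completes the proof.
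\end{proof}

\begin{lemma}\label{lem:hard}
On the structure $\cG_0$ of Section~\ref{sec:ill}, model checking Nested-Goal \SL{} sentences of block rank $k$ and alternation number $k-1$ is \PSpace-hard for $k=1$ and $k$-\ExpTime-hard for each $k\ge2$.
\end{lemma}

\begin{proof}
For an LTL formula $\theta$, let $\hat\theta$ be obtained by regarding each proposition $p$ as a strategy variable and replacing it by $\hat p$. Then $(\alpha,y)\hat\theta$ evaluates $\theta$ along the branch chosen by $y$. Every sequence of bits along that branch is given by some strategy. So an LTL formula $\theta$ over $\bar x$ is satisfiable if and only if $\Ex{\bar x,y}(\alpha,y)\hat\theta$ holds. Satisfiability of LTL is \PSpace-hard~\cite{SC85}, which settles $k=1$.

Let $\Sigma_j$ and $\Pi_j$ be the classes of LTL formulas preceded by $j$ blocks of propositional quantifiers, starting with an existential, respectively universal, block. Let $\Phi=\wp\theta\in\Pi_{k-1}$ have free propositions $\bar x,y$, and read $\wp$ as a prefix of strategy quantifiers. Then
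\begin{equation}\label{eq:red}
\Ex{\bar x}\All y\,\wp\,(\alpha,y)\hat\theta
\end{equation}
is a sentence of the required form. It holds if and only if the binary tree has an $\bar x$-labelling in which all branches satisfy $\Phi$, where $y$ gives the direction that the branch takes next.

\smallskip\noindent\emph{Yardsticks.}
We recall the construction of~\cite{SVW87}. Let $N_0=n\ge2$ and $N_{j+1}=N_j2^{N_j}$, so that $N_j\ge\exp_j(n)$. For each fixed $j\ge1$ we build $Y_j(p,q)\in\Sigma_j$, of size polynomial in $n$. It says that $p$ and $q$ each hold exactly once, with $q$ exactly $N_j$ steps after $p$. The formula $Y_{j+1}$ states that $p$ and $q$ each hold once, and that there are propositions $m,c,e$ such that:
\begin{enumerate}
\item $m$ holds at $p$, and each $m$-position is followed by the next one after exactly $N_j$ steps (the $m$-positions start \emph{segments});
\item within a segment, $e$ holds exactly where $c$ holds at all earlier positions of the segment;
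\item for each position $i$ from $p$ on, $c$ holds at $i+N_j$ if and only if exactly one of $c,e$ holds at $i$;
\item $c$ is false throughout the segment starting at $p$, and the next segment with this property starts at $q$.
\end{enumerate}
The segments count modulo $2^{N_j}$, so these conditions can be met exactly when the distance is $N_{j+1}$. Conditions 2 and 4 are LTL properties. For $j=0$, so are conditions 1 and 3, using nested $\mathsf X$. Hence $Y_1\in\Sigma_1$. For $j\ge1$, conditions 1 and 3 together can be written as $\forall p',q'\,(Y_j(p',q')\to\theta')$ with $\theta'$ in LTL. This has a prenex form in $\Pi_j$, so $Y_{j+1}\in\Sigma_{j+1}$.

\smallskip\noindent\emph{The reduction.}
Let $k\ge2$. Every problem in $k$-\ExpTime{} is decided by a one-tape alternating machine that uses fewer than $L=N_{k-1}$ cells on input $w$, for some $n\ge|w|+2$ polynomial in $|w|$~\cite{CKS81}. We may assume that each configuration has two successors, numbered $0$ and $1$, that all computations halt, and that halting configurations repeat forever.

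The propositions $\bar x$ encode a word $\#C_0\#C_1\cdots$. Each $C_i$ has $L-1$ cells, and each cell also carries a \emph{choice bit}. Let $\Phi$ say:
\begin{itemize}
\item the word starts with $\#$, each $\#$ is followed by the next after $L$ steps, and $C_0$ is the initial configuration on $w$;
\item all cells of a configuration have the same choice bit, and in a universal configuration it equals the value of $y$ at the preceding $\#$;
\item the content of the position $L$ steps after a cell results from that cell, its two neighbours and its choice bit by the rules of the machine;
\item an accepting state occurs.
\end{itemize}
This has the form $\theta_0\wedge\forall p,q\,(Y_{k-1}(p,q)\to\theta_1)$ with $\theta_0,\theta_1$ in LTL. So it has a prenex form in $\Pi_{k-1}$ of polynomial size.

If the machine accepts, label the tree using a winning strategy for its existential choices, and read the universal choices from the directions taken at $\#$-nodes. Then all branches satisfy $\Phi$. Conversely, take a labelling in which all branches satisfy $\Phi$. The labels up to a $\#$-node determine the configuration that follows it. Take the opponent's choice as the direction there if that configuration is universal, and take direction $0$ at all other nodes. The choice bits read along the way form a winning strategy. Thus the machine accepts $w$ if and only if~\eqref{eq:red} holds.
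\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider model checking for \GSL{} with grades in $\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$, finite grades being written in binary.
\begin{enumerate}
\item For each fixed $k\ge2$, it is $k$-\ExpTime-complete for sentences of block rank at most $k$.
\item It is \PSpace-complete for sentences of block rank $1$.
\item For a fixed sentence and a fixed bound on the out-degree, it is in \PTime. Without the bound on the out-degree, it is NP-hard for some fixed \SL{} sentence.
\end{enumerate}
The lower bounds in items 1 and 2 hold for \SL{} on the fixed structure $\cG_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hard} gives the lower bounds in items 1 and 2, and Lemma~\ref{lem:pspace} gives the upper bound in item 2.

For the other upper bounds, normalise $\varphi$ and build $\cA_\varphi$ by Lemma~\ref{lem:apt}. Let $\chi$ consist of constant strategies. Then $\enc(s_I,\chi)$ is the unfolding of a graph with $O(|\St|^2)$ vertices. By (F3), we can test whether it is accepted in time $E_k^{\,O(E_{k-1})}$, which is $E_k$. If the sentence and the bound on the out-degree are fixed, then the automaton has polynomial size and a bounded number of priorities. The test then takes polynomial time.

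For NP-hardness we reduce from $3$-colourability. Take a graph with edge set $E\ne\emptyset$, and order the two ends of each edge. The CGS has agents $\alpha,\alpha'$ and actions $E\times\{1,2\}\times\{1,2,3\}$. Its states are $s_I$, the vertices, and three sinks labelled $c_1,c_2,c_3$. From $s_I$, the play moves to a vertex: the first component of the action of $\alpha$ selects an edge, and the second component of the action of $\alpha'$ selects one of its ends. From a vertex, the third component of the action of $\alpha$ selects a sink. Put $\theta_i(z)=(\alpha,y)(\alpha',z)\X(\alpha,x)\X c_i$, and consider
\[
\Ex{x,z,z'}\All y\bigwedge_{i=1}^3\neg\bigl(\theta_i(z)\wedge\theta_i(z')\bigr).
\]
The strategy $x$ colours the vertices. The universal part holds exactly when $z$ and $z'$ select different ends and every edge has two different colours.
\end{proof}

\begin{theorem}
With all grades allowed and finite grades in binary, model checking Nested-Goal \GSL{} sentences of alternation number at most $a$ is $(a+1)$-\ExpTime-complete for each fixed $a\ge1$, and \PSpace-complete for $a=0$.
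\end{theorem}

\begin{proof}
Hardness is Lemma~\ref{lem:hard}. For the upper bound, take an innermost prefix $\wp$ with its body $\psi$. The sentence $\wp\psi$ has block rank at most $a+1$. Evaluate it at every state by Theorem~\ref{thm:main}, replace it by a fresh atom, and repeat. This makes polynomially many calls.
\end{proof}

Finally we return to the sentences of Section~\ref{sec:ill}.

\begin{theorem}
Given a CGS with LTL objectives and a grade $g$, in binary if finite, one can decide in $2$-\ExpTime{} whether there are at least $g$ pure Nash equilibria. Within the same bound one can determine whether their number is finite, $\aleph_0$ or $2^{\aleph_0}$. The same holds for pure subgame-perfect equilibria.
\end{theorem}

\begin{proof}
The sentences have block rank $2$, so Theorem~\ref{thm:main} applies. By Lemma~\ref{lem:apt} and (F1), the equilibria correspond to the solutions of an NST over a fixed tree. Lemmas~\ref{lem:sound} and~\ref{lem:unc} then exclude every other cardinality.
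\end{proof}

\section{Conclusion}\label{sec:concl}

At every fixed block rank, model checking has the same complexity for \GSL{} as for \SL, even with infinite grades and with finite grades in binary. Three questions remain.

\begin{enumerate}
\item Lemma~\ref{lem:inner} uses that every action is available in every state, as in~\cite{AMMR16b}. What is the exact complexity when the available actions depend on the state?
\item Iterating Theorem~\ref{thm:closure} along $\ell$ infinite grades gives $n^{2^{O(\ell)}}$ states. On infinite words the exponent can be made linear in $\ell$~\cite{WW27}. Is a polynomial exponent possible on infinite trees? This matters for the combined complexity of $\omega$-tree-automatic structures, where Lemma~\ref{lem:inner} is not available.
\item What is the exact complexity in the size of the model, at each block rank, when the out-degree is unbounded?
\end{enumerate}

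\begin{thebibliography}{99}\small

\bibitem{AMMR16a} B.~Aminof, V.~Malvone, A.~Murano \& S.~Rubin (2016): \emph{Graded Strategy Logic: Reasoning about Uniqueness of Nash Equilibria}. In: AAMAS 2016, pp.~698--706.

\bibitem{AMMR16b} B.~Aminof, V.~Malvone, A.~Murano \& S.~Rubin (2016): \emph{Extended Graded Modalities in Strategy Logic}. In: Strategic Reasoning 2016, EPTCS.

\bibitem{AMMR18} B.~Aminof, V.~Malvone, A.~Murano \& S.~Rubin (2018): \emph{Graded Modalities in Strategy Logic}. Information and Computation, doi:10.1016/j.ic.2018.02.022.

\bibitem{BKR10} V.~B\'ar\'any, \L.~Kaiser \& A.~Rabinovich (2010): \emph{Expressing Cardinality Quantifiers in Monadic Second-Order Logic over Trees}. Fundamenta Informaticae 100, pp.~1--17.

\bibitem{BGLZ22} P.~Bergstr\"a\ss er, M.~Ganardi, A.~W.~Lin \& G.~Zetzsche (2022): \emph{Ramsey Quantifiers over Automatic Structures: Complexity and Applications to Verification}. In: LICS 2022.

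\bibitem{BMMRV21} R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin \& M.~Y.~Vardi (2021): \emph{Strategy Logic with Imperfect Information}. ACM TOCL 22(1). arXiv:2003.04730.

\bibitem{CKS81} A.~K.~Chandra, D.~C.~Kozen \& L.~J.~Stockmeyer (1981): \emph{Alternation}. JACM 28(1), pp.~114--133.

\bibitem{CHP10} K.~Chatterjee, T.~A.~Henzinger \& N.~Piterman (2010): \emph{Strategy Logic}. Information and Computation 208(6), pp.~677--693.

\bibitem{Gar17} P.~Gardy (2017): \emph{Semantics of Strategy Logic}. PhD thesis, Universit\'e Paris-Saclay.

\bibitem{GTW02} E.~Gr\"adel, W.~Thomas \& T.~Wilke, editors (2002): \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer.

\bibitem{KKP26} Klimmer, Kuske \& Pfau (2026): \emph{Complexity of the Infinity and the Modulo-Counting Quantifiers in Automatic Structures}. As cited in~\cite{WW27}.

\bibitem{KL08} D.~Kuske \& M.~Lohrey (2008): \emph{First-Order and Counting Theories of $\omega$-Automatic Structures}. Journal of Symbolic Logic 73(1), pp.~129--150.

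\bibitem{LM14} F.~Laroussinie \& N.~Markey (2014): \emph{Quantified CTL: Expressiveness and Complexity}. LMCS 10(4).

\bibitem{Lod98} C.~L\"oding (1998): \emph{Methods for the Transformation of $\omega$-Automata: Complexity and Connection to Second Order Logic}. Diploma thesis, University of Kiel.

\bibitem{MMPV14} F.~Mogavero, A.~Murano, G.~Perelli \& M.~Y.~Vardi (2014): \emph{Reasoning About Strategies: On the Model-Checking Problem}. ACM TOCL 15(4), article 34.

\bibitem{MS95} D.~E.~Muller \& P.~E.~Schupp (1995): \emph{Simulating Alternating Tree Automata by Nondeterministic Automata: New Results and New Proofs of the Theorems of Rabin, McNaughton and Safra}. TCS 141, pp.~69--107.

\bibitem{Niw91} D.~Niwi\'nski (1991): \emph{On the Cardinality of Sets of Infinite Trees Recognizable by Finite Automata}. In: MFCS 1991, LNCS 520, pp.~367--376.

\bibitem{Rab69} M.~O.~Rabin (1969): \emph{Decidability of Second-Order Theories and Automata on Infinite Trees}. Transactions of the AMS 141, pp.~1--35.

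\bibitem{RT21} A.~Rabinovich \& D.~Tiferet (2021): \emph{Degrees of Ambiguity for Parity Tree Automata}. In: CSL 2021, LIPIcs 183, pp.~36:1--36:20.

\bibitem{SC85} A.~P.~Sistla \& E.~M.~Clarke (1985): \emph{The Complexity of Propositional Linear Temporal Logics}. JACM 32(3), pp.~733--749.

\bibitem{SVW87} A.~P.~Sistla, M.~Y.~Vardi \& P.~Wolper (1987): \emph{The Complementation Problem for B\"uchi Automata with Applications to Temporal Logic}. TCS 49, pp.~217--237.

\bibitem{WW27} H.~Wang \& W.~Wang (2027): \emph{The Exact Complexity of Generalized Quantifiers in Word-, Tree-, and $\omega$-Automatic Structures}. arXiv:2612.50723.

\end{thebibliography}
\end{document}
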